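# A Sharp Bound on the Average Violation Probability of Random Convex Programs with Independent, Non-Identically Distributed Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study random convex programs whose $N$ constraints are drawn independently by the nodes of a network, each node using its own unknown distribution. For $k<N$, let $\Phi(\varepsilon;k,N)$ be the probability that a binomial $(N,\varepsilon)$ variable is at most $k$. We prove that $\Phi(\varepsilon;k,N)$ bounds the probability that the program is feasible, $k$ constraints determine its solution, and the violation probabilities of the other $N-k$ average more than $\varepsilon$. For the average over all $N$ constraints, the same bound holds at level $\varepsilon+(1-\varepsilon)k/N$, and it is the exact worst case for every $N$, $k$ and $\varepsilon$. For programs in $d$ variables with $d/N\to\theta\in(0,1)$, the worst-case average violation is therefore $2\theta-\theta^2$, against $\theta$ under identical distributions. The proof rests on a version of the inequality of arithmetic and geometric means for determinants of linear maps.**

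## I. Introduction

A *random convex program* (RCP) replaces an uncertain constraint by $N$ sampled instances, called *scenarios* [2]. Its solution comes with a guarantee that does not depend on the sampling distribution. If the scenarios are independent and identically distributed (i.i.d.), the violation probability of the solution exceeds $\varepsilon$ with probability at most $\Phi(\varepsilon;\zeta-1,N)$, where

$$\Phi(\varepsilon;k,N)=\sum_{i=0}^{k}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.$$

Here $\zeta=d$ for almost surely feasible programs in $d$ variables, and $\zeta=d+1$ otherwise [3], [4]. Later work replaced $d$ by the observed number of constraints that determine the solution, allowing degenerate programs [5]. The exact worst case of such certificates under a single sampling law is given in [6].

When the scenarios are collected by a network, the solution can be computed by the *active constraints consensus* (ACC) algorithm of Carlone, Srivastava, Bullo and Calafiore [1], which builds on [7]. The algorithm works whatever the origin of the constraints. Its violation guarantee, however, requires all nodes to sample the same distribution, which sensors at different locations seldom do. One remedy is to certify each node conditionally on the data of the others [8], [9], but this says little when each node has few scenarios. A collective analysis, with a priori bounds that remain controlled as the number of data sources grows, appears in [10]. To our knowledge, the exact counterpart of the binomial bound for the network average has not been determined.

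In this paper we determine it, assuming independence and nothing else about the distributions. Suppose the program is feasible and $k$ constraints determine its solution. We show that the i.i.d. bound $\Phi(\varepsilon;k,N)$ holds unchanged for the average violation probability of the other $N-k$ constraints (Theorem 5). For the average over all constraints the level must rise by $(1-\varepsilon)k/N$, and the resulting bound is exact (Theorem 6). Neither nondegeneracy nor general position is needed, and a node may hold a single scenario. Exactness is in terms of $k$. For programs in a prescribed dimension $d$, we place the worst case of the full average between the formulas for $k=d-1$ and $k=d$.

We follow Kalai's method of counting dimensions [11], whose version for several families is due to Bulavka, Goodarzi and Tancer [12]. That version needs a threshold fixed in advance for each family. An average provides no such thresholds, because the nodes that carry the violation change with the sample. Our main step is to deform the underlying linear map so that it handles all violation profiles at once, without increasing its rank. The tools are Atkinson's operator determinants [13], the first relations of the Eagon–Northcott complex [14], and blocks modeled on Kronecker's singular pencils [15]. The conclusion is analogous to Hoeffding's comparison of heterogeneous and identical trials [16].

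Section II fixes the notation. Section III develops the algebraic results, and Section IV derives the violation bounds. Section V gives worst-case examples and a geometric application. Section VI concludes.

## II. Preliminaries

Write $[m]=\{1,\dots,m\}$. For a finite set $C$ of constraints, consider

$$P[C]:\quad \min_{x\in X}\ a^\top x\quad\text{subject to: } f_j(x)\le 0,\ j\in C, \tag{1}$$

where $X\subset\mathbb R^d$ is nonempty, compact and convex, and each $f_j:\mathbb R^d\to\mathbb R$ is convex. To break ties, write $x\prec x'$ if $(a^\top x,x_1,\dots,x_d)$ is lexicographically smaller than $(a^\top x',x'_1,\dots,x'_d)$. If $P[C]$ is feasible, its solution $x^*(C)$ is its least feasible point in this order.

*Definition 1 (Invariant and Essential Sets):* Let $P[C]$ be feasible. A set $L\subseteq C$ is *invariant* if $x^*(L)=x^*(C)$. An *essential* set is an invariant set of minimum cardinality. □

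The following facts are standard. They are proved in the Appendix.

*Proposition 1 (Invariant Sets):* Let $P[C]$ be feasible and let $L$ be invariant.

i) Every set between $L$ and $C$ is invariant.

ii) If $C'\supseteq L$ is any feasible set of constraints with $x^*(C')\preceq x^*(C)$, then $x^*(C)$ satisfies all constraints in $C'$.

iii) An essential set has at most $d$ elements, and the set of active constraints is invariant.

All vector spaces below are real and finite-dimensional.

*Definition 2 (Operator Determinant [13]):* Let $\varphi_{ij}:U_j\to W_j$, $i,j\in[p]$, be linear maps. Their *operator determinant* is

$$\det\varphi=\sum_{\pi\in S_p}\operatorname{sgn}(\pi)\,\varphi_{\pi(1)1}\otimes\cdots\otimes\varphi_{\pi(p)p}:\ \bigotimes_j U_j\to\bigotimes_j W_j .$$

The *ratio* of column $j$ is $\dim U_j/\dim W_j$. □

Different columns act on different tensor factors. Hence $\det\varphi$ can be expanded along a row, and it vanishes if two rows are equal. If a column is a direct sum of columns, then $\det\varphi$ is the corresponding direct sum of determinants. In particular, injectivity is preserved when a column is replaced by a direct sum of copies of itself. It is also preserved when columns are permuted.

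A property of $\varphi$ holds *generically* if it holds outside the zero set of a nonzero polynomial in the entries of the $\varphi_{ij}$. Finitely many generic properties can be met simultaneously. A matrix that depends polynomially on $\varphi$ and has rank $r$ at one point has rank at least $r$ generically.

Finally, let $\Psi_k(\varepsilon_1,\dots,\varepsilon_N)$ be the probability that at most $k$ of $N$ independent events, of probabilities $\varepsilon_1,\dots,\varepsilon_N$, occur. Thus $\Psi_k(\varepsilon,\dots,\varepsilon)=\Phi(\varepsilon;k,N)$.

## III. Properties of Operator Determinants

If $\det\varphi$ is injective, the geometric mean of the column ratios is at most one. We show that injectivity can be achieved whenever their arithmetic mean is at most one.

*Proposition 2 (Arithmetic Mean Criterion):* Let $\rho_1,\dots,\rho_p$ be positive rationals with $\sum_j\rho_j\le p$. There exist nonzero spaces $U_j,W_j$ and maps $\varphi_{ij}:U_j\to W_j$ such that column $j$ has ratio $\rho_j$ and $\det\varphi$ is injective.

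*Proof.* It suffices to treat $\sum_j\rho_j=p$. Otherwise we increase $\rho_1$, and afterwards recover its original value by taking copies of the first column and restricting to a subspace of its domain.

We use induction on $p$. If all $\rho_j$ equal one, the scalar identity matrix works. This covers $p=1$. Otherwise we may assume $\rho_1>1>\rho_2$. Put

$$\lambda=\rho_1+\rho_2-1>0 .$$

The ratios $\lambda,\rho_3,\dots,\rho_p$ sum to $p-1$. By induction they are realized by an array $\varphi'$ with injective determinant. Number its rows $2,\dots,p$, and denote its column of ratio $\lambda$ by $\varphi'_i:U'\to W'$. Its other columns, completed by zeros in row 1, will be columns $3,\dots,p$ of $\varphi$. It remains to construct columns 1 and 2.

*Step 1: blocks.* A *block* consists of spaces $U,A$ and maps

$$\gamma:U\to W'\otimes A,\qquad \alpha:U\to U'\otimes A .$$

It defines a column with domain $U$ and target $W'\otimes A$, whose entries are $\gamma$ in row 1 and $(\varphi'_i\otimes\mathrm{id})\alpha$ in row $i\ge2$. With blocks in columns 1 and 2, expansion along row 1 gives

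$$\det\varphi=T_1-T_2 . \tag{2}$$

Here $T_1$ applies $\gamma$ to the first factor and $\alpha$ to the second. It then applies $\det\varphi'$ to the resulting factor $U'$ together with $U_3\otimes\cdots\otimes U_p$. The map $T_2$ is defined in the same way, with the first two factors exchanging roles.

Fix $r\ge1$, and a positive integer $c$ such that $c\lambda^x$ is an integer for $0\le x\le r$. Take spaces with

$$\dim A^x=c\lambda^x\quad(0\le x<r),\qquad \dim U^x=c\lambda^x\dim W'\quad(0\le x\le r).$$

Since $\dim U'=\lambda\dim W'$, there are isomorphisms

$$\gamma:U^x\to W'\otimes A^x\quad(x<r),\qquad \alpha:U^x\to U'\otimes A^{x-1}\quad(x>0).$$

Set $\gamma=0$ on $U^r$, $\alpha=0$ on $U^0$, and $A=\bigoplus_x A^x$. The *long block of order $r$* has $U=U^0\oplus\cdots\oplus U^r$. The *short block of order $r$* has the same $A$ and $U=U^1\oplus\cdots\oplus U^{r-1}$, which is zero if $r=1$. Their ratios are, respectively,

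$$s_r=\lambda+\frac1{1+\lambda+\dots+\lambda^{r-1}}\qquad\text{and}\qquad 1+\lambda-s_r .$$

*Step 2: injectivity.* Put a long block of order $r$ in column 1 and a short block of order $r'\le r+1$ in column 2. We claim that $\det\varphi$ is injective.

Grade the domain and the target by the superscripts $(x,y)$ of the two blocks. The map $T_1$ sends degree $(x,y)$ to $(x,y-1)$, and $T_2$ sends it to $(x-1,y)$. On each summand of a short block, both $\alpha$ and $\gamma$ are injective. Since $\det\varphi'$ is injective, it follows that in degree $(x,y)$ the map $T_1$ is injective if $x<r$, and $T_2$ is injective if $x>0$.

Suppose the kernel of (2) is nonzero. Then it contains a nonzero vector $v$ whose components all have the same value of $x+y$. Consider the nonzero component with the largest $x$. Its image under $T_1$ could be canceled only by a component of degree $(x+1,y-1)$, and there is none. So the largest $x$ is $r$. In the same way, using $T_2$, the smallest $x$ is $0$. Hence two values of $y$ in $v$ differ by $r$. This is impossible, because $1\le y\le r'-1\le r$.

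*Step 3: ratios.* The sequence $s_r$ decreases from $s_1=1+\lambda$ to the limit $\max\{1,\lambda\}$. We have $\max\{1,\lambda\}<\rho_1<1+\lambda$, so $s_{r+1}<\rho_1\le s_r$ for some $r$. As $\rho_1$ is rational, some direct sum of long blocks of orders $r$ and $r+1$ has ratio $\rho_1$. Since $\rho_2=1+\lambda-\rho_1$, some direct sum of short blocks of these two orders has ratio $\rho_2$. With these two columns, $\det\varphi$ is a direct sum of maps covered by Step 2. It is therefore injective. □

We now consider rectangular arrays. Fix $0\le k<N$, put $p=N-k$, and let $\varphi_{ij}:U_j\to W_j$ for $i\in[p]$ and $j\in[N]$. For $I\subseteq[N]$, let $Y_I$ be the tensor product with factor $W_j$ for $j\in I$ and factor $U_j$ for $j\notin I$. For $|I|=p$, let $D_I:Y_\emptyset\to Y_I$ act as the operator determinant of the columns in $I$, and as the identity on the other factors. Define

$$D=(D_I)_{|I|=p}:\ Y_\emptyset\to Y\doteq\bigoplus_{|I|=p}Y_I .$$

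*Proposition 3 (Generic Rank):* Let $u_j=\dim U_j\ge w_j=\dim W_j\ge1$. Generically,

$$\operatorname{rank}D\le \Psi_k\Big(1-\frac{w_1}{u_1},\dots,1-\frac{w_N}{u_N}\Big)\prod_j u_j . \tag{3}$$

*Proof.* For $i\in[p]$ and $J\subseteq[N]$ with $|J|=p+1$, define $R_{i,J}:Y\to Y_J$ by

$$R_{i,J}(y)=\sum_{j\in J}(-1)^{\nu(j,J)}\varphi_{ij}\,y_{J\setminus\{j\}} .$$

Here $\nu(j,J)$ is the position of $j$ in $J$, and $\varphi_{ij}$ acts on the $j$th factor. Let $R$ be the map with components $R_{i,J}$, with $R=0$ if $k=0$. Up to sign, $R_{i,J}D$ is the row expansion of a determinant in which row $i$ occurs twice. Hence $RD=0$, and for every $\varphi$,

$$\operatorname{rank}D\le\dim Y-\operatorname{rank}R . \tag{4}$$

We evaluate both ranks at one point $\varphi^\circ$. Identify $W_j$ with the span of the first $w_j$ basis vectors of $U_j$, and let $\mathrm{pr}_j$ be the coordinate projection onto it. Take a real $p\times N$ matrix $(c_{ij})$ whose maximal minors $c_I$ are all nonzero, and set $\varphi^\circ_{ij}=c_{ij}\mathrm{pr}_j$.

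For $t\in\prod_j[u_j]$, let $S(t)=\{j:t_j\le w_j\}$. The basis tensor indexed by $t$ lies in $Y_I$ exactly when $I\subseteq S(t)$. Both $D^\circ$ and $R^\circ$ preserve the index $t$, so we can treat each $t$ separately.

If $|S(t)|<p$, the corresponding part of $Y$ is zero. Otherwise it consists of scalar families $(y_I)$, indexed by the $p$-subsets of $S(t)$, and the image of $D^\circ$ in it is spanned by $(c_I)$. Suppose $R^\circ y=0$. For each $(p+1)$-subset $J\subseteq S(t)$, the vector $((-1)^{\nu(j,J)}y_{J\setminus\{j\}})_{j\in J}$ lies in the one-dimensional kernel of $(c_{ij})_{i\in[p],j\in J}$. By Cramer's rule, $y_I/c_I$ is the same for all $p$-subsets $I$ of $J$. Any two $p$-subsets of $S(t)$ are connected by single exchanges, so $y$ is a multiple of $(c_I)$.

Thus $\ker R^\circ=\operatorname{im}D^\circ$. The dimension of this space is the number of $t$ with $|S(t)|\ge p$, which is the right side of (3). Generically $\operatorname{rank}R\ge\operatorname{rank}R^\circ$, and (3) follows from (4). □

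The two propositions together give a counting bound.

*Proposition 4 (Counting):* Let $r_1,\dots,r_N\in[M]$ and $\mathcal B\subseteq[M]^N$. Suppose that for every nonempty $\mathcal G\subseteq\mathcal B$ there are $\sigma\in\mathcal G$, a set $L\subseteq[N]$ with $|L|=k$, and sets $B_j\subseteq[M]$, $j\notin L$, such that

i) $\sum_{j\notin L}|B_j|/r_j\le N-k$;

ii) every $\tau\in\mathcal G$ that agrees with $\sigma$ on $L$ has $\tau_j\in B_j$ for all $j\notin L$.

Then $|\mathcal B|\le M^N\,\Psi_k(1-r_1/M,\dots,1-r_N/M)$.

*Proof.* For a positive integer $q$, let $W_j=\mathbb R^{qr_j}$, and let $U_j$ be the direct sum of $M$ copies of $\mathbb R^q$. For $B\subseteq[M]$, let $U_j(B)$ be the sum of the copies indexed by $B$.

There are finitely many choices of a $p$-set $I\subseteq[N]$ and nonempty sets $(B_j)_{j\in I}$ with $\sum_{j\in I}|B_j|/r_j\le p$. Apply Proposition 2 to each choice, with ratios $|B_j|/r_j$. Let $q$ be a common multiple of all the target dimensions obtained. Taking copies of columns, we see that for each choice some $\varphi$ makes the determinant of the columns in $I$ injective on $\bigotimes_{j\in I}U_j(B_j)$. This injectivity therefore holds generically. Fix one $\varphi$ for which it holds for all choices, and for which (3) holds.

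The space $Y_\emptyset$ is a direct sum of subspaces of dimension $q^N$, indexed by $\tau\in[M]^N$. Let $v\ne0$ be supported on $\mathcal B$, and apply the hypothesis to its support $\mathcal G$. Put $I=[N]\setminus L$, and let $v'$ be the part of $v$ whose indices agree with $\sigma$ on $L$. Then $v'\neq0$. By ii), it lies in

$$\bigotimes_{j\in L}U_j(\{\sigma_j\})\otimes\bigotimes_{j\in I}U_j(B_j),$$

and $D_I$ is injective on this space by i). Since $D_I$ is the identity on the factors in $L$, the nonzero vector $D_Iv'$ is a coordinate projection of $D_Iv$. Hence $Dv\ne0$.

So $D$ is injective on a space of dimension $q^N|\mathcal B|$, and (3) gives the claim. □

## IV. Heterogeneous Random Convex Programs

### A. Problem Statement

Consider $n$ nodes. Node $i$ draws $N_i$ scenarios from its own distribution on a sample space $\Delta$. Number all the scenarios as $\omega=(\delta^{(1)},\dots,\delta^{(N)})$, where $N=\sum_iN_i$, and let $\mathbb P_j$ be the law of $\delta^{(j)}$. The program $P[\omega]$ is (1) with $f_j(x)=f(x,\delta^{(j)})$, where $f$ is convex in $x$. The index of a node can be included in its scenarios, so nodes may also use different constraint functions. As is customary, all events and functions considered are taken to be measurable.

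*Assumption 1:* The scenarios $\delta^{(1)},\dots,\delta^{(N)}$ are independent. □

*Definition 3 (Violation Probabilities):* If $P[\omega]$ is feasible, let

$$V_j(\omega)=\mathbb P_j\{\delta:f(x^*(\omega),\delta)>0\},\qquad \bar V(\omega)=\frac1N\sum_{j=1}^N V_j(\omega).\qquad\square$$

Thus $\bar V$ is the expected fraction of violated constraints when the network repeats its measurements. If all laws coincide, it is the usual violation probability.

### B. Violation Probability of the Scenario Solution

*Theorem 5 (Constraints Outside an Invariant Set):* Let Assumption 1 hold, let $0\le k<N$, and let $\varepsilon_1,\dots,\varepsilon_N\in[0,1)$. The probability that $P[\omega]$ is feasible and has an invariant set $L$ with $|L|=k$ and

$$\sum_{j\notin L}\frac{1-V_j(\omega)}{1-\varepsilon_j}<N-k \tag{5}$$

is at most $\Psi_k(\varepsilon_1,\dots,\varepsilon_N)$. In particular, for $\varepsilon\in[0,1)$, the probability that $P[\omega]$ is feasible and has an invariant set $L$ with $|L|=k$ and

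$$\frac1{N-k}\sum_{j\notin L}V_j(\omega)>\varepsilon \tag{6}$$

is at most $\Phi(\varepsilon;k,N)$.

*Proof.* For each $j$, draw a sequence $\delta_{j,1},\delta_{j,2},\dots$ with law $\mathbb P_j$, all draws being independent. Fix $M$ and put $r_j=\lceil M(1-\varepsilon_j)\rceil$. For $\sigma\in[M]^N$, let $\omega_\sigma=(\delta_{j,\sigma_j})_{j\in[N]}$. If $P[\omega_\sigma]$ is feasible, let

$$B_j(\sigma)=\{m\in[M]:f(x^*(\omega_\sigma),\delta_{j,m})\le0\}.$$

Let $\mathcal B_M$ be the set of $\sigma$ for which $P[\omega_\sigma]$ is feasible and has an invariant $k$-set $L$ with $\sum_{j\notin L}|B_j(\sigma)|/r_j\le N-k$.

We check the hypothesis of Proposition 4. Given a nonempty $\mathcal G\subseteq\mathcal B_M$, choose $\sigma\in\mathcal G$ whose solution is largest in the order $\prec$. Take its set $L$ and the sets $B_j(\sigma)$. If $\tau\in\mathcal G$ agrees with $\sigma$ on $L$, then $x^*(\omega_\sigma)$ satisfies every constraint of $\omega_\tau$, by Proposition 1 ii). This means that $\tau_j\in B_j(\sigma)$ for all $j$.

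Proposition 4 therefore bounds $|\mathcal B_M|$ for every realization of the draws. By symmetry, all $\sigma$ are equally likely to lie in $\mathcal B_M$. Taking expectations, with $\mathbf 1=(1,\dots,1)$,

$$\mathbb P\{\mathbf 1\in\mathcal B_M\}\le\Psi_k(1-r_1/M,\dots,1-r_N/M).$$

Identify $\omega$ with $\omega_{\mathbf 1}$ and let $M\to\infty$. Conditionally on a feasible $\omega$, the law of large numbers gives $|B_j(\mathbf 1)|/M\to1-V_j(\omega)$ almost surely. Inequality (5) is strict. Hence, almost surely on the event of the theorem, $\mathbf 1\in\mathcal B_M$ for all large $M$. Fatou's lemma and the continuity of $\Psi_k$ give the first claim. When all $\varepsilon_j$ equal $\varepsilon$, (5) is equivalent to (6). □

*Theorem 6 (Network Average):* Let $0\le k<N$ and $\varepsilon\in[0,1)$. Let $\mathcal E$ be the event that $P[\omega]$ is feasible, has an essential set of at most $k$ constraints, and satisfies

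$$\bar V(\omega)>\varepsilon+(1-\varepsilon)\frac kN .$$

i) Under Assumption 1, $\mathbb P(\mathcal E)\le\Phi(\varepsilon;k,N)$.

ii) The supremum of $\mathbb P(\mathcal E)$ over all programs and laws satisfying Assumption 1 equals $\Phi(\varepsilon;k,N)$. It is approached by always feasible polyhedral programs in $k+1$ variables, with one scenario per node.

*Proof.* On $\mathcal E$, Proposition 1 i) provides an invariant set $L$ with exactly $k$ elements. Since $V_j\le1$,

$$\sum_{j\notin L}V_j\ge N\bar V-k>(N-k)\varepsilon .$$

So (6) holds, and i) follows from Theorem 5. Statement ii) is proved in Example 2 below. □

*Corollary 7 (Programs in $d$ Variables):* Let Assumption 1 hold, and let $N>d$ and $\varepsilon\in[0,1)$.

i) With probability at least $1-\Phi(\varepsilon;d,N)$, either $P[\omega]$ is infeasible or $\bar V\le\varepsilon+(1-\varepsilon)d/N$. If every node holds at least $m>d$ scenarios, the same statement holds with the bound $\bar V\le\varepsilon m/(m-d)$.

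ii) Let $N\to\infty$ and $d/N\to\theta\in(0,1)$. Consider the supremum of $\mathbb P\{\bar V>v\}$ over all always feasible programs in $d$ variables and all laws. It tends to $0$ if $v>2\theta-\theta^2$, and to $1$ if $v<2\theta-\theta^2$.

*Proof.* By Proposition 1, every feasible program has an invariant set $L$ of size $d$. The first bound in i) is thus Theorem 6 i). For the second, node $i$ has at least $N_i-d\ge(1-d/m)N_i$ scenarios outside $L$. Hence $\sum_{j\notin L}V_j\ge(1-d/m)N\bar V$, and Theorem 5 applies.

For ii), by monotonicity we may assume $\theta<v<1$. Apply Theorem 6 with $\varepsilon=(v-k/N)/(1-k/N)$, taking $k=d$ for the upper bound and $k=d-1$ for the lower bound. In both cases $\varepsilon\to(v-\theta)/(1-\theta)$. By the law of large numbers, $\Phi(\varepsilon;k,N)$ tends to $0$ if this limit exceeds $\theta$, and to $1$ if it is smaller. □

*Remark 1:* For i.i.d. scenarios the threshold in ii) is $\theta$. For large $d$ and a small target violation level, heterogeneity can thus nearly double the number of scenarios that the RCP needs. By i), the loss is small once every node holds many more than $d$ scenarios, however many nodes there are. □

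*Remark 2:* The convergence proof of the ACC algorithm in [1] makes no use of identical distributions. Under the other assumptions of [1], and for a feasible program, each node ends up holding the global active set, which is invariant. Fix in advance $\beta_0,\dots,\beta_d\in(0,1)$, with $d<N$, and solve $\Phi(e_k;k,N)=\beta_k$ for each $k$. A node that knows $N$ and ends with $k\le d$ active constraints can then declare $\bar V\le e_k+(1-e_k)k/N$, with no further communication. A false declaration has probability at most $\sum_k\beta_k$. □

*Remark 3:* Theorems 5 and 6 i) do not use convexity. They hold for any totally ordered decision set in which every feasible finite set of constraints has a least feasible decision. This includes mixed-integer and nonconvex programs with a compact domain and closed constraints. □

## V. Examples

### A. Worst-Case Networks

*Example 1:* The classical hyperplane construction [11], [12] shows that Theorem 5 is sharp in $\mathbb R^d$ for $k=d$. Let $X=[-2^d,2^d]^d$ and $\varepsilon'_j\in(\varepsilon_j,1)$. With probability $\varepsilon'_j$, constraint $j$ is

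$$|t^d+x_1t^{d-1}+\dots+x_d|\le0,$$

with $t$ uniform on $[0,1]$. Otherwise it is vacuous. Almost surely, the program is feasible exactly when at most $d$ constraints are not vacuous, and in that case $V_j=\varepsilon'_j$ for all $j$. The event of Theorem 5 therefore has probability $\Psi_d(\varepsilon'_1,\dots,\varepsilon'_N)$. This tends to the bound as $\varepsilon'_j\to\varepsilon_j$. □

*Example 2:* We prove Theorem 6 ii). The first $k$ variables will record $k$ scenarios. The last variable will make almost every other scenario of the same $k$ nodes violate the solution.

Take $M$ large, and put $r=\lfloor M\varepsilon\rfloor+k+1\le M$ and $K=NM$. Node $j\in[N]$ draws $\delta=(j,u)$, with $u$ uniform on $[M]$. Call $\delta$ *critical* if $u\le r$. Give the $K$ possible scenarios distinct labels $\ell(\delta)\in[K]$, the critical ones receiving the largest labels.

A *word* is a finite sequence with entries in $\{0,\dots,K\}$. It *names* a node if it contains the label of one of that node's scenarios. For a word $w$ of length $h\le k$, define a score $g_w(\delta)$ as follows.

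- If $h<k$, then $g_w(\delta)=0$ when $w$ names the node of $\delta$, and $g_w(\delta)=\ell(\delta)$ otherwise.
- If $h=k$ and $w$ names the node of $\delta$, then $g_w(\delta)=0$ when $\ell(\delta)$ occurs in $w$, and $g_w(\delta)=1$ otherwise.
- If $h=k$ and $w$ does not name the node of $\delta$, then $g_w(\delta)=1$ when $\delta$ is critical, and $g_w(\delta)=0$ otherwise.

Associate with each word of length $h$ a point $z(w)\in\mathbb Z^h$, starting from the empty vector and setting

$$z(w,\ell)=\big(z(w),\ \ell+K\|z(w)\|^2\big).$$

Distinct words of equal length give distinct points. The constraint of $\delta$ on $x\in\mathbb R^{k+1}$ requires

$$x_{h+1}\ge g_w(\delta)+K\big(2z(w)^\top x_{1:h}-\|z(w)\|^2\big) \tag{7}$$

for all $h\le k$ and all words $w$ of length $h$. This is a single convex constraint, given by a maximum of finitely many affine functions. Take a cube containing $z(w)$ for all words of length $k+1$. Let $X$ be the set of its points that satisfy all the inequalities (7) with zero scores. The objective is $x_1$, so $\prec$ is the lexicographic order.

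If $x_{1:h}=z(w)$, the inequality for a word $w'$ of length $h$ reads

$$x_{h+1}\ge K\|z(w)\|^2+g_{w'}(\delta)-K\|z(w')-z(w)\|^2 .$$

Scores are at most $K$. So for $w'\ne w$ this follows from the domain inequality $x_{h+1}\ge K\|z(w)\|^2$. By induction on $h$, every set of scenarios is therefore feasible, with solution $z(w_1,\dots,w_{k+1})$. Here $w_{h+1}$ is the largest score $g_{(w_1,\dots,w_h)}(\delta)$ in the set, or zero if the set is empty.

For the sample $\omega$, the entries $w_1,\dots,w_k$ are the $k$ largest labels. With probability $\Phi(r/M;k,N)$, at most $k$ scenarios are critical. On this event all critical scenarios are among the $k$ recorded ones, so $w_{k+1}=0$ and the recorded scenarios form an invariant set. The solution then violates every $\delta$ with $g_{(w_1,\dots,w_k)}(\delta)=1$. Hence $V_j\ge1-1/M$ at the $k$ named nodes, and $V_j\ge r/M$ at the others. Since $r/M>\varepsilon+k/M$,

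$$N\bar V\ge k\Big(1-\frac1M\Big)+(N-k)\frac rM>k+(N-k)\varepsilon .$$

Thus $\mathbb P(\mathcal E)\ge\Phi(r/M;k,N)$, which tends to $\Phi(\varepsilon;k,N)$ as $M\to\infty$. □

### B. A Fractional Helly Theorem

A *transversal* of $N$ families of sets consists of one member of each family.

*Corollary 8 (Averaged Colorful Fractional Helly Theorem):* Consider $N>d$ finite nonempty families of convex sets in $\mathbb R^d$, and let $b\in(0,1]$. Suppose the fraction of transversals with a common point exceeds $\Phi(1-b;d,N)$. Then there are a point $x$ and $N-d$ families such that the fraction of members containing $x$, averaged over these families, is at least $b$.

*Proof.* Choose a common point for each intersecting transversal, and let $X$ be the convex hull of the chosen points. Shrink each set to the convex hull of the chosen points that it contains. Describe it by its distance function, or by the constant $1$ if it is empty. Let $\mathbb P_j$ be uniform on family $j$. If the conclusion failed, every feasible program would satisfy (6) with $k=d$ and $\varepsilon=1-b$. This contradicts Theorem 5. □

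At the same threshold, [12, Theorem 12] provides a point contained in a fraction $b$ of *one* family. The examples in [12] show that the threshold cannot be lowered even for that weaker conclusion.

## VI. Conclusion

We analyzed random convex programs whose constraints are independent but follow arbitrary, different distributions. When a feasible program is determined by $k$ constraints, the binomial bound of the i.i.d. theory remains valid for the average violation probability of the other constraints. For the network average, the exact worst case is obtained by raising the level from $\varepsilon$ to $\varepsilon+(1-\varepsilon)k/N$. These bounds apply to the output of active constraints consensus without any change to the algorithm.

Two questions remain open. For always feasible programs in $d$ variables, we have not proved that the upper bound holds with $d-1$ in place of $d$, as it does in the i.i.d. case. We also do not know whether the union bound in Remark 2 can be replaced by an exact simultaneous bound like that of [6].

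## VII. Appendix

*Proof of Proposition 1.* Adding constraints cannot decrease the solution in the order $\prec$. This gives i). In ii) it gives $x^*(C')\succeq x^*(L)=x^*(C)$, so the two solutions coincide.

For iii), write $x^*=x^*(C)$. The set $H=\{x\in X:x\prec x^*\}$ is convex, and no point of it satisfies all the constraints. By Helly's theorem, at most $d+1$ sets among $H$ and the constraint sets have empty intersection. One of them is $H$, because every constraint set contains $x^*$. The others form an invariant set of size at most $d$.

Finally, suppose some $x\in H$ satisfies all the active constraints. The points of the segment $(x^*,x]$ belong to $H$. By convexity and continuity, those close to $x^*$ satisfy all the constraints, which is a contradiction. Hence the active set is invariant. □
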